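# The Perturbation Threshold of Reinforcement Learning in Two-Action Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chasparis, Shamma and Rantzer showed that, in a class of potential games, reward-inaction learning converges almost surely to a neighborhood of the Nash equilibria if agents with nearly pure strategies mutate with a sufficiently small probability $\lambda$. We determine how small $\lambda$ must be. We fix a perturbation function of their type and consider exact potential games with $n$ agents, two actions each, and rewards in $[1,20]$. If $\lambda\le\eta^{12}n^{-Cn}$, the limit superior of the Nash gap is almost surely at most $\eta$ in every such game. Conversely, for each small $\lambda\ge n^{-cn}$ there is a game in which it is at least $1/700$ with positive probability, from every initial condition. The threshold is therefore $n^{-\Theta(n)}$, which is below every fixed negative power of the size of the payoff table. For small $\lambda\ge2^{-cn}$, the game can be chosen to be dominance solvable and to satisfy all of their hypotheses. In the common-payoff games of our class, by contrast, the limiting gap is at most $20\lambda$ for all small $\lambda$, whatever the number of agents.

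## 1 Introduction

Reinforcement learning is attractive for large distributed systems because an agent needs to observe only its own actions and rewards. This advantage is reduced if the parameters of the scheme must be tuned to the game. It is thus natural to ask which parameter values work for a whole class of games.

With decreasing step sizes, linear reward-inaction learning may converge to an action profile that is not a Nash equilibrium [1, 2]. Chasparis, Shamma and Rantzer [1] remove this possibility by letting an agent mutate, with probability at most $\lambda$, when its own strategy is nearly pure. For potential games that satisfy a condition on boundary stationary points, they obtain almost sure convergence to a neighborhood of the Nash equilibria. The step sizes need no tuning, but $\lambda$ must be below an unspecified value that depends on the game.

This paper quantifies that value for exact potential games with $n$ agents, two actions each, and rewards in $[1,20]$. We measure accuracy by the *Nash gap*, the largest gain available from a unilateral deviation. We prove the following.

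- A perturbation $\lambda\le\eta^{12}n^{-Cn}$ gives a limiting gap of at most $\eta$ almost surely, with no nondegeneracy assumption (Theorem 5.1).
- This is optimal up to the constant in the exponent. For each small $\lambda\ge n^{-cn}$, there is a game in which, with positive probability, the gap returns to an absolute constant infinitely often (Theorem 8.1).
- For each small $\lambda\ge2^{-cn}$, this happens in a game that is solved by two rounds of strict dominance and meets every hypothesis that [1] places on the game (Theorem 7.1).
- In common-payoff games the admissible $\lambda$ does not depend on $n$ (Proposition 5.1).

The lower bounds use the fact that a mutation is reinforced in proportion to the *level* of the reward. Payoff terms that depend only on other agents' actions do not affect the potential, but they control how often an agent plays a dominated action. We use such terms to make the learning process run a counter. The counter lowers the potential in tiny steps, and the accumulated loss is then recovered all at once. To reach $n^{-cn}$, the counter needs far more states than there are action profiles. It obtains them by storing a permutation in mixed strategies.

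Sections 2 and 3 describe the games and the learning scheme, and Section 4 reduces the process to a differential equation with small errors. Section 5 proves the positive results. Section 6 builds a finite-state machine out of learning agents, which Sections 7 and 8 use for the two lower bounds. Section 9 concludes.

*Notation:*

- $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$ are the $\ell_1$, Euclidean and maximum norms.
- A function on $\{0,1\}^n$ is identified with its multilinear extension to $[0,1]^n$.
- Positive constants $c,C,\lambda_0$, and those implied by $O(\cdot)$, depend only on the perturbation function. They may change between statements.

## 2 Terminology

### 2.1 Game

Each agent $i\in\{1,\dots,n\}$ selects an action $\alpha_i\in\{0,1\}$ and receives a reward $R_i(\alpha)\in[1,20]$. The game is an *exact potential game* [3] with potential $f$ if, for every $i$, the difference $R_i-f$ does not depend on $\alpha_i$. We denote this class of games by $\mathcal G_n$. A game is *common-payoff* if all the $R_i$ coincide.

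### 2.2 Strategy and Nash gap

A strategy profile is a point $p\in[0,1]^n$, where agent $i$ independently plays $1$ with probability $p_i$. Its expected reward is $u_i(p)$. The Nash gap is

$$\operatorname{gap}(p)\triangleq\max_i\max\{(1-p_i)\partial_if(p),\,-p_i\partial_if(p)\}.$$

It vanishes exactly at the Nash equilibria. Since $|\partial_if|\le19$ and $|\partial_i\partial_jf|\le38$, every term in the maximum is $40$-Lipschitz for $|\cdot|_1$.

## 3 Perturbed Learning Automata

### 3.1 The scheme

For two actions, the scheme of [1] is as follows. Agent $i$ has a state $x_i(k)\in[0,1]$ and plays $1$ with probability $\sigma_i(k)=h(x_i(k))$, where

$$h(s)\triangleq s+\lambda m(s),\qquad m(s)\triangleq\varphi(s)\left(\tfrac12-s\right).$$

Thus $\lambda\varphi(x_i)$ is its probability of mutating to a uniformly random action. It then updates

$$x_i(k+1)=\Pi_{[0,1]}\big[x_i(k)+\epsilon(k)R_i(\alpha(k))(\alpha_i(k)-x_i(k))\big].\tag{1}$$

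Here $\Pi_{[0,1]}$ is the projection and $\epsilon(k)=1/(k^\nu+1)$ with $\nu\in(1/2,1]$. All our results hold for every such $\nu$ and every $x(0)$, and the games we construct depend on neither.

**Assumption 3.1 (Perturbation function)** *The function $\varphi:[0,1]\to[0,1]$ is fixed, and:*

1. *it has a Lipschitz derivative, $\varphi(s)=\varphi(1-s)$, and $\varphi(0)=1$;*
2. *it vanishes on $[1-\beta,\beta]$ for some $\beta\in[0.95,1)$.*

The function proposed in [1, Eq. (7)] is $\varphi(s)=(\max\{s,1-s\}-\beta)_+^2/(1-\beta)^2$. It qualifies for every $\beta\in[0.95,1)$. Property 2 is used only in Section 8, so the other results also cover the constant perturbation $\varphi\equiv1$ of [4].

Put $K\triangleq\max|\varphi'|$. We always take $0<\lambda\le\lambda_0$. Then $h'=1+O(\lambda)\ge1/2$, and $h$ maps $[0,1]$ onto $[\lambda/2,1-\lambda/2]$.

### 3.2 Discussion

The analyses in [1, 4], and the constant-step analysis in [5], fix the game before taking $\lambda$ small. We know of no earlier bound, in either direction, on the value of $\lambda$ that gives almost sure approximate convergence of (1) throughout $\mathcal G_n$.

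The closest quantitative result is due to Candogan, Ozdaglar and Parrilo [6]. In a two-action game within $\delta$ of a potential game, better-response dynamics converge to the set of $2^n\delta$-equilibria. Perturbations of order $2^{-n}$ are thus tolerable there. Theorem 8.1 shows that for (1) no fixed power of $2^{-n}$ is small enough. Anagnostides, Panageas, Patris and Sandholm [7] use long paths in potential games to bound the convergence *time* of other dynamics from below. Our lower bounds concern behavior that persists forever.

Several ideas used below have precedents. Hofbauer [8] showed that selection–mutation equations can cycle, and found a Lyapunov function for special mutation rates. Proposition 5.1 adapts that function. Binmore and Samuelson [9] studied drift along sets of equilibria. Balcan, Blum and Mansour [10] studied the accumulation of small adversarial perturbations in potential games. Andrade, Frongillo and Piliouras [11] simulated computation by replicator dynamics in general games. Lemma 5.1 is a quantitative Sard theorem in the spirit of Yomdin [12], proved by the talweg method of D'Acunto and Kurdyka [13]. Gray codes, Johnson ring counters, master–slave registers, Lehmer codes and polarization of polynomials are standard tools.

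## 4 Background Convergence Analysis

Writing $\sigma_i=h(x_i)$, the mean field of (1) is

$$g_i(x)\triangleq\mathbb E[R_i(\alpha)(\alpha_i-x_i)]=\sigma_i(1-\sigma_i)\partial_if(\sigma)+\lambda u_i(\sigma)m(x_i).\tag{2}$$

A *trajectory* is a Lipschitz path $p:[0,\infty)\to[\lambda/2,1-\lambda/2]^n$ that satisfies, almost everywhere,

$$\dot p_i=\kappa_i(t)\,p_i(1-p_i)\partial_if(p)+\lambda u_i(p)m(p_i)+O(\lambda^2),\qquad\kappa_i(t)=1+O(\lambda).\tag{3}$$

The implied constants are those produced by the next proof, and they do not depend on $n$. Put $t_k\triangleq\sum_{k_0\le j<k}\epsilon(j)$. A trajectory *shadows* the process from time $k_0$ if $|p(t)-\sigma(k)|_1\le\lambda$ whenever $k\ge k_0$ and $t\in[t_k,t_{k+1}]$.

**Lemma 4.1 (Shadowing)** *Almost surely, some trajectory shadows the process from some time on. For every action profile $\alpha^0$, with positive probability there is such a trajectory with $|p(0)-\alpha^0|_\infty\le\lambda$.*

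**Proof.** For large $k$ the projection is inactive, and

$$x(k+1)-x(k)=\epsilon(k)g(x(k))+Y_{k+1}-Y_k,$$

where $Y$ is a martingale with increments $O(\epsilon(k))$ in each coordinate. It converges almost surely because $\sum\epsilon(k)^2<\infty$. Hence, given $\delta>0$, there is almost surely a $k_0$ with

$$20\epsilon(k_0)\le\delta,\qquad\sup_{k\ge k_0}|Y_k-Y_{k_0}|_\infty\le\delta.\tag{4}$$

Let $X$ start at $x(k_0)$ and have velocity $g(x(k))$ on $[t_k,t_{k+1}]$. Then $|X(t)-x(k)|_\infty\le2\delta$ on that interval.

We have $g_i\ge\lambda/2$ where $x_i=0$, and $g_i\le-\lambda/2$ where $x_i=1$. If $\delta$ is small enough, depending on the game and on $\lambda$, uniform continuity of $g$ shows that $X$ stays in $[0,1]^n$ and that $|\dot X-g(X)|_\infty\le\lambda^2$. Then $p_i=h(X_i)$ satisfies (3) and shadows the process.

For the second claim, fix a large $k_0$. Every action always has probability at least $\lambda/2$, so with positive probability $\alpha^0$ is played at all times before $k_0$. Since $\sum\epsilon(k)=\infty$, this gives $|\sigma(k_0)-\alpha^0|_\infty\le\lambda$. By Doob's inequality, the conditional probability of (4) tends to one as $k_0\to\infty$. □

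The limits superior of the gap along the process and along a shadowing trajectory differ by at most $40\lambda$.

## 5 Convergence under Small Perturbations

### 5.1 Potential games

Define $Q(p)\triangleq\sum_ip_i(1-p_i)(\partial_if(p))^2$.

**Lemma 5.1 (Nearly critical values)** *For every multilinear $f$ and every $r>0$, the set $f(\{p\in[0,1]^n:Q(p)\le r^2\})$ has Lebesgue measure at most $5n(6n)^nr$.*

**Proof.** See Appendix A. □

**Theorem 5.1 (Convergence)** *There is a constant $C$ with the following property. If $n\ge2$, $\eta\in(0,1)$ and $0<\lambda\le\eta^{12}n^{-Cn}$, then in every game of $\mathcal G_n$,*

$$\mathbb P\Big[\limsup_{k\to\infty}\operatorname{gap}(\sigma(k))\le\eta\Big]=1.$$

**Proof.** By Lemma 4.1, after halving $\eta$ and enlarging $C$, it suffices to prove the bound along trajectories. By (3),

$$\tfrac{d}{dt}f(p)\ge\tfrac12Q(p)-C_1n\lambda.\tag{5}$$

The compact set $A=f(\{Q\le4C_1n\lambda\})$ has measure at most $\sqrt\lambda\,n^{O(n)}$ by Lemma 5.1. By (5), $f(p(t))$ cannot cross a level outside $A$ downwards. Therefore

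$$\limsup f(p(t))-\liminf f(p(t))\le\sqrt\lambda\,n^{O(n)}.$$

Put $T=(8/\eta)\log(4/\lambda)$. For large $t$, integrating (5) gives $\int_t^{t+T}Q\le\sqrt\lambda\,Tn^{O(n)}$. Also $|\dot p|_1\le\sqrt{nQ}+O(n\lambda)$. By Cauchy–Schwarz, the $\ell_1$-length of $p$ on $[t,t+T]$ is at most $\lambda^{1/4}Tn^{O(n)}$. Since $\lambda^{1/4}\log(4/\lambda)=O(\lambda^{1/6})$, this is at most $\eta/80$ when $C$ is large.

Suppose that $\operatorname{gap}(p(t))\ge\eta$ at such a time. By symmetry, assume $(1-p_i)\partial_if\ge\eta$. This quantity then stays at least $\eta/2$ on $[t,t+T]$. Using $m(s)\ge-s$ and $p_i\ge\lambda/2$, we obtain

$$\dot p_i\ge(\eta/4-O(\lambda))p_i\ge\eta p_i/8$$

on that interval. Hence $p_i(t+T)\ge(\lambda/2)e^{\eta T/8}=2$, a contradiction. □

### 5.2 Common-payoff games

**Proposition 5.1 (No dependence on $n$)** *If $0<\lambda\le\lambda_0$, then in every common-payoff game of $\mathcal G_n$ we have $\limsup_k\operatorname{gap}(\sigma(k))\le20\lambda$ almost surely.*

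**Proof.** Let $u$ be the common expected reward, and put

$$V(x)\triangleq\log u(\sigma)+\sum_i\int_{1/2}^{x_i}\frac{\lambda m(s)h'(s)}{h(s)(1-h(s))}\,ds.$$

This function is bounded and has a Lipschitz gradient. By (2), $\partial_iV=h'(x_i)g_i/(u\sigma_i(1-\sigma_i))$, so $\nabla V\cdot g\ge|g|^2/10$. Taking expectations in the Taylor expansion of $V(x(k+1))$ and summing shows that $\sum_k\epsilon(k)|g(x(k))|^2<\infty$ almost surely.

The field $g$ is Lipschitz and each coordinate of $x$ has increments $O(\epsilon(k))$. So each late visit to $\{|g|\ge\delta\}$ is followed by a contribution to this sum that is bounded below. Hence $g(x(k))\to0$.

At a zero of $g$ with $\partial_if>0$, equation (2) gives $x_i>1/2$ and

$$(1-\sigma_i)\partial_if=\lambda u|m(x_i)|/\sigma_i\le20\lambda.$$

The case $\partial_if<0$ is symmetric. □

## 6 Motion Driven by the Perturbation

In Sections 6–8, asymptotic notation refers to $\lambda\to0$. The games have at most $\log^2(1/\lambda)$ agents until they are padded at the end of a proof. Probabilities at time $t$ refer to independent actions drawn from $p(t)$.

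### 6.1 Workers and drivers

The agents are divided into *workers*, with action profile $w$, and *drivers*, with action profile $z$. A worker is either a *switch*, which will store a bit, or a *dial*, which will store a real number.

For each worker $i$ and each $v\in\{0,1\}$ there are drivers $(i,v,\ell)$, which push $i$ towards action $v$. For a switch, $\ell\in\{0,\dots,N\}$ with $N=\lceil3(K+2)\rceil$. For a dial, only $\ell=1$ occurs. Set $\gamma_0=\lambda^{1/4}$, and $\gamma_\ell=1$ for $\ell\ge1$.

We are free to choose functions $r_{iv}(w)\in[3,20]$ and a function $F(w)$ with $|\partial_iF|\le1/4$. Define

$$f(w,z)\triangleq F(w)-\sum_{i,v}\Big(\mathbf 1\{w_i\ne v\}\max_\ell z_{iv\ell}+\sum_\ell\gamma_\ell z_{iv\ell}\Big).\tag{6}$$

The reward of agent $j$ is

$$R_j(\alpha)\triangleq f(\alpha)-f(0,\alpha_{-j})+\begin{cases}6&\text{if $j$ is a worker,}\\ r_{iv}(w)&\text{if }j=(i,v,\ell).\end{cases}$$

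Workers receive rewards in $[4.75,7.25]$ and drivers in $[1,20]$. The function $f$ is an exact potential, whatever the $r_{iv}$ are. Action $1$ is strictly dominated for every driver.

We consider trajectories that start within $\lambda$, in the maximum norm, of an action profile in which all drivers play $0$. Put

$$\psi_{v\ell}(s)\triangleq\frac{(2v-1)s(1-s)}{\gamma_\ell+|v-s|},\qquad\hat p_i\triangleq p_i+\sum_{v,\ell}\psi_{v\ell}(p_i)\,p_{iv\ell}.$$

**Lemma 6.1 (Averaged motion)** *Every worker satisfies $u_i\in[5.7,6.3]$ and*

$$\frac{d\hat p_i}{dt}=\lambda D_i+\hat\kappa_i\,\partial_iF(p)+e_i,\qquad D_i\triangleq u_im(p_i)+\frac12\sum_{v,\ell}\psi_{v\ell}(p_i)r_{iv}(p),\tag{7}$$

*with $0\le\hat\kappa_i\le1$. For a switch, $\hat p_i-p_i=O(\lambda^{3/4})$ and $e_i=O(\lambda^{5/4})$. For a dial, $\hat p_i-p_i=O(\lambda)$ and $e_i=O(\lambda^2)$.*

**Proof.** Let $\gamma$ be the smallest $\gamma_\ell$ among the drivers of $i$. Write $\delta=\lambda/\gamma$, $s=p_i$ and $y_{v\ell}=p_{iv\ell}$.

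A driver loses at least $\gamma_\ell$ by playing $1$, and its mutation term in (3) is at most $10\lambda$. So $y_{v\ell}$ cannot cross the level $30\lambda/\gamma_\ell$ upwards, and $y_{v\ell}=O(\delta)$. It follows that

$$\partial_if=\partial_iF+\sum_{v,\ell}(2v-1)y_{v\ell}+O(\delta^2).\tag{8}$$

Since $u_i=6+s\,\partial_if$, the bound on $u_i$ follows. Equation (3) now reads

$$\begin{aligned}\dot y_{v\ell}&=-(\gamma_\ell+|v-s|)y_{v\ell}+\tfrac\lambda2r_{iv}(p)+O(\delta^2),\\ \dot s&=\kappa_is(1-s)\partial_iF+s(1-s)\sum_{v,\ell}(2v-1)y_{v\ell}+\lambda u_im(s)+O(\delta^2).\end{aligned}$$

We have $|\psi_{v\ell}|\le1$ and $|\psi_{v\ell}'|\le1/\gamma$, so

$$\frac{d\hat p_i}{dt}=(1+O(\delta/\gamma))\dot s+\sum_{v,\ell}\psi_{v\ell}(s)\dot y_{v\ell}.$$

Absorb the factor $1+O(\delta/\gamma)$ on the first term of $\dot s$ into $\hat\kappa_i$. The rest of $\dot s$ is $O(\delta)$, so dropping the factor there costs $O(\delta^2/\gamma)$. The terms linear in $y_{v\ell}$ then cancel. This proves (7) with $e_i=O(\delta^2/\gamma)$. □

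### 6.2 Switches

Each switch is given a *command* $T_i(w)\in\{0,1\}$, and we set

$$r_{iv}(w)\triangleq3+17\cdot\mathbf 1\{T_i(w)=v\}.$$

Let $\rho\triangleq\lambda^{1/5}$. The switch is *settled at $v$* if $|\hat p_i-v|\le\rho$, in which case it plays $v$ with probability at least $1-2\rho$. It is *unopposed towards $v$* if $(2v-1)\partial_iF\ge-\lambda^{3/2}$.

**Lemma 6.2 (Response to commands)** *Let $q=\mathbb P[w_i=v]$ and $\tau=\mathbb P[T_i(w)=v]$. Suppose that switch $i$ is unopposed towards $v$ and is not settled at $v$. Then $\hat p_i$ moves towards $v$ at speed at least $\lambda/3$ in each of these cases:*

*(a) $\tau\ge1/4$ and $q\ge1-3\rho$;*

*(b) $\tau\ge0.6$ and $q\ge1/2$;*

*(c) $\tau\ge0.9$.*

**Proof.** By symmetry take $v=1$, so that $q=p_i\le1-\rho/2$. Write $r_1=3+17\tau$ and $r_0=20-17\tau$. Since $\gamma_0=o(\rho)$,

$$2D_i\ge u_i\varphi(q)(1-2q)+r_1q-r_0(1-q)+Nq(1-q)\Big(\frac{r_1}{2-q}-\frac{r_0}{1+q}\Big)-o(1).$$

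In case (a), the right side is at least $r_1-u_i-o(1)\ge0.95-o(1)$.

In case (b), $r_1\ge13.2$ and $r_0\le9.8$, so the term containing $N$ is nonnegative. The first three terms sum to at least

$$(r_1-r_0)(1-q)+(r_1-u_i)(2q-1)\ge3.4q\ge1.7.$$

In case (c), we may assume $q\le1/2$ by (b). Now $r_1\ge18.3$ and $r_0\le4.7$, so the term containing $N$ is at least $2Nq$. The first term is at least $5.7(1-(K+2)q)$. By the choice of $N$, we get $2D_i\ge5.7-4.7-o(1)$.

In all cases the claim follows from (7). □

Thus case (a) keeps a settled switch settled, and case (c) settles a switch within time $4/\lambda$.

### 6.3 A clocked machine

The *clock* is a ring of $J$ switches with actions $c_1,\dots,c_J$. The first has command $1-c_J$, and switch $j>1$ has command $c_{j-1}$. Clock switches will always satisfy $\partial_iF=\lambda^2$, and they start at $0$. Define the events

$$\mathcal E_1=\{c_1=1,\ c_J=0\},\qquad\mathcal E_2=\{c_1=0,\ c_J=1\}.$$

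**Lemma 6.3 (Clock)** *For a suitable constant $J$, time is partitioned into consecutive* ticks *of length $\Theta(1/\lambda)$, each consisting of two* phases*. Throughout phase $j\in\{1,2\}$ we have $\mathbb P[\mathcal E_{3-j}]\le1/2$. Phase $j$ contains a* window *of length $4/\lambda$ on which $\mathbb P[\mathcal E_j]\ge1-4\rho$.*

**Proof.** See Appendix B. □

A *machine* has a state $\omega$, which is a vector of bits, and a transition map $\Phi(\omega,\iota)$. The input bit $\iota$, if there is one, is the action of a designated dial.

Each state bit is represented by a *rail* of $21$ switches, read by majority, and by one *buffer* switch. Their commands are as follows.

- On $\mathcal E_1$, a buffer's command is its bit of $\Phi$, evaluated on the rails and the input. Otherwise it is the buffer's own action.
- On $\mathcal E_2$, a rail member's command is the action of its buffer. Otherwise it is the member's own action.

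Buffers will also satisfy $\partial_iF=\lambda^2$. In the initial profile $\alpha^0$, the rails show the initial state $\omega^0$ and all other agents play $0$.

A rail is *settled* if all its members are settled at the same value. For a member $i$, let $\operatorname{piv}_i$ be the probability that the other $20$ members are tied. Since $\rho^{10}=\lambda^2$, a settled rail satisfies

$$\operatorname{piv}_i=O(\lambda^2),\qquad\mathbb P[\text{its majority is wrong}]=O(\lambda^2).\tag{9}$$

**Lemma 6.4 (Simulation)** *Let $\omega^0,\omega^1,\dots$ be a run of the machine. Suppose that, up to time $t^*$, the following hold in each tick $l\ge1$:*

1. *rail members are unopposed towards their values in $\omega^{l-1}$ during phase 1, and towards their values in $\omega^l$ during phase 2;*
2. *$\mathbb P[\Phi(\omega^{l-1},\iota)=\omega^l]\ge0.94$ during phase 1.*

*Then, up to time $t^*$, the rails are settled at $\omega^{l-1}$ during phase 1 of tick $l$, and at $\omega^l$ at the end of the tick. A rail whose bit does not change stays settled throughout the tick.*

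**Proof.** We use induction on $l$. In phase 1, a rail member is commanded to copy itself with probability at least $1/2$, independently of its action. It therefore stays settled by Lemma 6.2(a).

By (9) and hypothesis 2, Lemma 6.2(c) settles the buffers at $\omega^l$ during the window. For the rest of the phase, both alternatives in a buffer's command equal its new value with probability at least $0.9$. So it stays settled.

In phase 2 the roles are exchanged. The buffers stay settled by case (a), and the rails settle at $\omega^l$ during the window by case (c). A rail member that is already settled at its buffer's value has $\tau=1-O(\rho)$, and stays settled. □

### 6.4 The spring

Some state bits are designated as *outputs*, and one output $S$ is called the *spring*. Let $W\in[-1/4,5/4]$ be a function of the other outputs and of the dials' actions. With outputs read by majority, put

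$$F(w)\triangleq\tfrac18SW+\lambda^2\sum_iw_i.\tag{10}$$

Then $|\partial_iF|\le3/16+\lambda^2\le1/4$, as required.

For an output $b$, let $\Delta_b$ be the expected change in $SW/8$ when $b$ is changed from $0$ to $1$. By independence, a member $i$ of its rail has

$$\partial_iF=\operatorname{piv}_i\Delta_b+\lambda^2.\tag{11}$$

All other switches have $\partial_iF=\lambda^2$.

A *release* is phase 2 of a tick in which the run changes $S$ from $0$ to $1$. The *force condition* requires $|\partial_iF|\le\lambda^{3/2}$ for all workers, with one exception. During a release, members of the spring's rail need only satisfy $\partial_iF\ge-\lambda^{3/2}$. The force condition implies hypothesis 1 of Lemma 6.4.

**Proposition 6.1 (Recurrent gap)** *Fix a run that starts with $S=0$, changes at most one output per tick, and has infinitely many releases. Suppose that, for every trajectory starting within $\lambda$ of $\alpha^0$ and every $t^*$, the force condition on $[0,t^*]$ implies the following, uniformly on $[0,t^*]$:*

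*(a) hypothesis 2 of Lemma 6.4 holds;*

*(b) $\partial_iF=o(\lambda^{3/2})$ for every dial;*

*(c) during phase 2 of a tick that changes an output $b$, we have $\Delta_b=1/8+o(1)$ if the phase is a release, and $\Delta_b=o(\lambda^{3/2})$ otherwise.*

*Then, for small $\lambda$,*

$$\mathbb P\Big[\limsup_{k\to\infty}\operatorname{gap}(\sigma(k))\ge\tfrac1{700}\Big]>0.\tag{12}$$

**Proof.** The force condition holds at time $0$ by (9). Suppose it holds on $[0,t^*]$. Then Lemma 6.4 applies. By (9), (11), (b) and (c), the condition holds on $[0,t^*]$ with $o(\lambda^{3/2})$ in place of $\lambda^{3/2}$. At the end of a release the spring's rail is settled, so the two-sided bound holds there as well. By continuity the condition extends beyond $t^*$. It therefore holds forever, and the rails follow the run.

During each release, the probability that the spring's majority is $1$ passes through $1/2$. At that instant the Efron–Stein inequality, applied to the majority function, gives

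$$\tfrac14\le\sum_{i\text{ in the rail}}p_i(1-p_i)\operatorname{piv}_i.$$

Some member therefore has $(1-p_i)\operatorname{piv}_i\ge1/84$. By (8) and (11), it satisfies $(1-p_i)\partial_if\ge1/672-o(1)$. Lemma 4.1 gives (12). □

## 7 Nonconvergence in Dominance-Solvable Games

**Theorem 7.1 (Exponential lower bound)** *There are $c,\lambda_0>0$ such that, whenever $2^{-cn}\le\lambda\le\lambda_0$, some game in $\mathcal G_n$ satisfies (12) and has these properties:*

*(a) two rounds of elimination of strictly dominated actions leave a single profile, which is a strict Nash equilibrium;*

*(b) the stationary points of the unperturbed mean field are exactly the vertices of $[0,1]^n$.*

**Proof.** We use no dials and no input. Let $d=\lceil2\log_2(1/\lambda)\rceil$ and $L=2^d$. Let $G_0,\dots,G_{L-1}$ be a Gray code, that is, a listing of $\{0,1\}^d$ in which consecutive words differ in one coordinate.

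The outputs are $S$ and bits $b_{jv}$, for $1\le j\le d$ and $v\in\{0,1\}$. A word $G$ is *present* if $b_{j,G(j)}=1$ for all $j$. Define

$$W\triangleq\max\{l/(L-1):G_l\text{ is present}\},\qquad\max\varnothing\triangleq0.$$

The machine repeats the following program, changing at most one output per tick.

1. With $S=0$, set $b_{jv}=\mathbf 1\{G_{L-1}(j)=v\}$ for all $j,v$.
2. Set $S=1$.
3. For $l=L-1,\dots,1$, let $j$ be the coordinate in which $G_l$ and $G_{l-1}$ differ. Set $b_{j,G_{l-1}(j)}=1$, and then set $b_{j,G_l(j)}=0$.
4. Set $S=0$.

This needs $O(d)$ state bits, and hence $O(\log(1/\lambda))$ agents.

Only condition (c) of Proposition 6.1 needs checking. By Lemma 6.4 and (9), $\Delta_b$ is within $O(d\lambda^2)$ of its value at the outputs of the run. That value is $0$ in steps 1 and 4, and $1/8$ in step 2. In step 3 it is at most $1/(L-1)=O(\lambda^2)$. This proves (12).

The function $W$ is nonnegative and nondecreasing, so $0<\partial_iF<1$ everywhere. Action $0$ is strictly dominant for every driver. Once the drivers play $0$, action $1$ is strictly dominant for every worker. This proves (a).

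At a stationary point of the unperturbed field, $p_j(1-p_j)\partial_jf=0$ for every agent $j$. Hence all drivers are pure. For a worker, $\partial_if$ is then $\partial_iF$ plus an integer, and is nonzero. So the workers are pure too, which proves (b).

For small $c$, the inequality $\lambda\ge2^{-cn}$ ensures that at most $n$ agents have been used. Add agents with rewards $1+\alpha_j$, who affect nobody else, to obtain exactly $n$. □

These games meet the hypotheses of [1, Proposition 8.3]. Rewards are positive and the only equilibrium is strict. Part (b) gives Assumption 5.1 of [1], and makes the conditions on interior stationary points vacuous. Property 8.1 of [1] asks for a function whose gradient in agent $i$'s probability vector $(\sigma_{i0},\sigma_{i1})$ is its vector of expected rewards. Such a function is

$$f+\sum_i(\sigma_{i0}+\sigma_{i1}-1)\,(R_i-f)(\sigma_{-i}).$$

There is no conflict with [1], where $\lambda$ is chosen after the game. Theorem 7.1 shows that this choice may have to be exponentially small.

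## 8 Nonconvergence at the Threshold

A counter stored in switches has at most $2^n$ values. To match Theorem 5.1, we store a permutation of $d$ symbols in $O(d)$ dials. A dial keeps its value only where the potential is very flat, so we first construct a potential with $d!$ flat points.

### 8.1 A multilinear function with many flat points

Define the *marks* $a_i\triangleq\frac14+\frac i{2d}$ for $1\le i\le d$. Divide $18d$ variables into $d$ *cells* of $18$. For a permutation $\pi$ of $\{1,\dots,d\}$, let $a^\pi$ be the point at which every variable of cell $j$ equals $a_{\pi(j)}$. The lexicographic rank of $\pi$ is

$$\operatorname{rank}(\pi)=\sum_{j<l}(d-j)!\,\mathbf 1\{\pi(j)>\pi(l)\}\in\{0,\dots,d!-1\}.$$

**Lemma 8.1 (Flat interpolation)** *There are an absolute constant $C_2$ and, for each $d\ge2$, a multilinear $P$ on $[0,1]^{18d}$ with $|P|\le C_2^d$, such that $|p-a^\pi|_\infty\le\delta$ implies*

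$$\Big|P(p)-\frac{\operatorname{rank}(\pi)}{d!}\Big|\le C_2^d\delta^5,\qquad|\nabla P(p)|_\infty\le C_2^d\delta^4.$$

**Proof.** We first use one variable $\xi_j$ per cell. Put

$$E_{ij}(\xi)\triangleq\frac{\prod_{l\ne j}(\xi_l-a_i)}{\prod_{l\ne i}(a_l-a_i)}.$$

At $\xi^\pi=(a_{\pi(1)},\dots,a_{\pi(d)})$ this equals $\mathbf 1\{\pi(j)=i\}$. The denominator has absolute value

$$\frac{(i-1)!\,(d-i)!}{(2d)^{d-1}}\ge\frac{(d-1)!}{(4d)^{d-1}}\ge(4e)^{-d}.$$

So the absolute values of the coefficients of $E_{ij}$ sum to at most $(8e)^d$.

The polynomial $\Lambda(y)=630\int_0^yt^4(1-t)^4\,dt$ has degree $9$ and fixes $0$ and $1$. Its first four derivatives vanish at both points. Define

$$P_0\triangleq\frac1{d!}\sum_{j<l}(d-j)!\sum_{i>i'}\Lambda(E_{ij})\Lambda(E_{i'l}).$$

At $\xi^\pi$ this polynomial equals $\operatorname{rank}(\pi)/d!$, and its derivatives of orders $1$ to $4$ vanish. It has degree at most $18$ in each variable. The absolute values of its coefficients sum to $e^{O(d)}$, because that sum is submultiplicative.

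Obtain $P$ by replacing each power $\xi_j^k$ with the average of all products of $k$ distinct variables of cell $j$. Then $P$ is multilinear, symmetric within each cell, and bounded by $e^{O(d)}$ on the cube. It equals $P_0$ where the variables within each cell agree.

At such a point, symmetry and the chain rule show that a derivative of $P$ in distinct variables is a positive multiple of the corresponding derivative of $P_0$. Derivatives that repeat a variable vanish. Thus all derivatives of $P$ of orders $1$ to $4$ vanish at $a^\pi$. By multilinearity, its fifth derivatives are bounded by $2^5\max|P|$. Taylor's theorem completes the proof. □

### 8.2 Registers

Let $d$ be the least integer with $d!\ge\lambda^{-2}$. Then

$$e^{O(d)}=\lambda^{-o(1)},\qquad\log(1/\lambda)=o(d^2).\tag{13}$$

Let $M$ be the power of two in $[4C_2^d,8C_2^d)$.

There are two *registers*, indexed by $r\in\{0,1\}$. Register $r$ consists of an integer $B_r\in\{0,\dots,M-1\}$, stored in binary outputs, and $d$ cells of $18$ dials, with actions $w^r$. An output $Z$ selects the *active* register. In (10) we take

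$$W\triangleq\frac{B_Z+P(w^Z)}M\in\big[-\tfrac14,\tfrac54\big].$$

Further outputs encode the *address* of one of the $2d$ cells, a mark $a$, and a *write bit*. Unused binary codes are interpreted as arbitrary valid ones. One more dial, the *probe*, supplies the machine's input.

Each dial $i$ has a signal $\theta_i(w)\in[-1,1]$, defined as follows.

- For a dial in a cell, $\theta_i=a-w_i$ if the write bit is $1$ and the cell is addressed. Otherwise $\theta_i=0$.
- For the probe, $\theta_i=w_*-a-\frac1{4d}$, where $w_*$ is the action of the first dial of the addressed cell.

Set $r_{i0}=4(1+w_i)$ and $r_{i1}=4(2-w_i)+\theta_i$. Both lie in $[3,9]$. Substituting in (7) gives

$$D_i=u_im(p_i)+\chi(p_i)\theta_i(p),\qquad\chi(s)\triangleq\frac{s(1-s)}{2(2-s)}.\tag{14}$$

The machine has two subroutines. Each begins by setting the address and the mark $a$, one bit per tick, while the write bit is $0$.

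- **Write:** raise the write bit, wait $d^2$ ticks, and lower it.
- **Compare:** wait $d^2$ ticks, and in the next tick copy the input into a state bit that is not an output.

A cell is *fresh* if a write to it ended at most $d^{C_3}$ ticks ago and no later write to it has begun. Here $C_3$ is an absolute constant, fixed by the program below.

**Lemma 8.2 (Writing and comparing)** *Suppose that, up to the time considered, the force condition holds and the rails follow the run as in Lemma 6.4.*

*(a) Every dial of a fresh cell is within $\lambda^{1/2-o(1)}$ of the mark last written to the cell.*

*(b) Suppose a fresh cell holding $a'$ is compared with $a$. Throughout phase 1 of the final tick, the probe plays $\mathbf 1\{a'>a\}$ with probability at least $0.94$.*

**Proof.** If $\min\{s,1-s\}\le1/(2K+4)$, then $|m(s)|\ge1/4$. Otherwise $\chi(s)$ is bounded below. Hence

$$|m(s)|+\chi(s)\ge c\quad\text{for all }s\in[0,1].\tag{15}$$

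(a) Let $a$ be the mark written. By property 2 of Assumption 3.1, $m(s)\ne0$ implies that $m(s)$ has the sign of $a-s$ and that $|a-s|\ge1/5$. By (9) and (14), from the start of the wait until the next write to the cell,

$$D_i=-k(t)(p_i-a)+O(d\lambda^2),\qquad0\le k(t)\le C.$$

Indeed, until the write ends, the address and mark are settled and the write bit is independent of $w_i$. Afterwards, either the write bit is settled at $0$ or the address is settled on another cell.

By (7) and the force condition,

$$\tfrac d{dt}(\hat p_i-a)=-\lambda k(t)(\hat p_i-a)+O(\lambda^{3/2}).$$

During the wait, (15) gives $k(t)\ge c$. At its end, $|\hat p_i-a|=O(e^{-cd^2}+\lambda^{1/2})$, which is $O(\lambda^{1/2})$ by (13). Each later tick adds at most $O(\lambda^{1/2})$, and $d^{C_3}=\lambda^{-o(1)}$.

(b) Suppose $a'>a$. The marks are $1/(2d)$ apart, so by (a) the probe has $\theta_i(p)\ge1/(5d)$ from the start of the wait. Since $m\ge0$ on $[0,\beta]$, (14) and (15) give $D_i\ge c/d$ whenever $p_i\le\beta$. After $O(d)$ ticks, $p_i$ is therefore at least $\beta-o(1)\ge0.94$, and it remains so until the comparison ends. If $a'\le a$, then $\theta_i(p)\le-1/(5d)$ and the argument is symmetric. □

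### 8.3 The lower bound

**Theorem 8.1 (Matching lower bound)** *Under Assumption 3.1, there are $c,\lambda_0>0$ such that, whenever $n^{-cn}\le\lambda\le\lambda_0$, some game in $\mathcal G_n$ satisfies*

$$\mathbb P\Big[\limsup_{k\to\infty}\operatorname{gap}(\sigma(k))\ge\tfrac1{700}\Big]>0$$

*for every $\nu\in(1/2,1]$ and every initial condition.*

**Proof.** A register *holds* $(B,\pi)$ if its integer is $B$ and the mark last written to cell $j$ is $a_{\pi(j)}$ for every $j$. Its *value* is then $(B+\operatorname{rank}(\pi)/d!)/M$. Consecutive values differ by $1/(Md!)\le\lambda^2$.

The machine repeats the following program, changing at most one output per tick.

1. With $S=0$, write the largest value, $1-1/(Md!)$, into the active register.
2. Set $S=1$.
3. While the active value is positive, write the next smaller value into the inactive register and then flip $Z$.
4. Set $S=0$.

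*Size of the machine.* Any entry of the active permutation $\pi$ can be found with $d$ comparisons. If $\pi$ is the identity, the next smaller value is given by $B-1$ and the decreasing permutation. Otherwise $B$ is unchanged and $\pi$ is replaced by its lexicographic predecessor.

To find the predecessor, take the last $j$ with $\pi(j)>\pi(j+1)$ and the last $l$ with $\pi(l)<\pi(j)$. Exchange these two entries, and reverse the entries after position $j$. Each new entry is an old entry whose position is determined by $j$ and $l$. The entries can therefore be read and written one at a time, using $O(\log d)$ working bits.

The integers need $O(d)$ bits, so the game has at most $C_4d$ agents. Step 1 and each pass of step 3 take $d^{O(1)}$ ticks. A register is written in one pass, or in step 1, and serves as the active register only in the next pass or in step 4. We can thus fix $C_3$ so that the active register is fresh throughout steps 2–4, and both registers are fresh while $Z$ is flipped.

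We now apply Proposition 6.1 to the run in which every comparison is answered correctly. Assume the force condition on $[0,t^*]$.

*Condition (a).* The input is used only in comparisons, and these concern fresh cells. The condition follows by induction on the ticks, using Lemma 6.4 and Lemma 8.2(b) in turn. In particular, the rails follow the run.

Let $p^r$ denote the strategies of the dials in register $r$. By Lemma 8.1, Lemma 8.2(a) and (13), a fresh register holding $(B,\pi)$ satisfies

$$P(p^r)=\operatorname{rank}(\pi)/d!+O(\lambda^2),\qquad|\nabla P(p^r)|_\infty\le\lambda^{2-o(1)}.\tag{16}$$

*Condition (b).* The probe has $\partial_iF=\lambda^2$. A dial of register $r$ has

$$\partial_iF=\mathbb P[S=1]\,\mathbb P[Z=r]\,\frac{\partial_iP(p^r)}{8M}+\lambda^2.$$

If $S$ is settled at $0$, or $Z$ is settled at $1-r$, this is $O(\lambda^2)$ by (9), since $|\partial_iP|\le M$. Otherwise the register is fresh, and (16) gives the bound $\lambda^{2-o(1)}$.

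*Condition (c).* We consider each kind of output.

- The address, the mark and the write bit do not occur in $SW$, so $\Delta_b=0$ for them.
- A bit of $B_r$ changes only while $S$ is settled at $0$ or $Z$ is settled at $1-r$. Then $\Delta_b=O(\lambda^2)$.
- When $Z$ changes, both registers are fresh and hold consecutive values. By (16), $\Delta_Z=O(\lambda^2)$.
- We have $\Delta_S=\mathbb E[W]/8$. By (9) and (16), this is $1/8+o(1)$ in step 2 and $O(d\lambda^2)$ in step 4.

Proposition 6.1 now gives (12).

*Number of agents.* Take $c=1/(4C_4)$ and suppose that $\lambda\ge n^{-cn}$. If $n<C_4d$, then

$$(d-1)!<\lambda^{-2}\le n^{2cn}\le(C_4d)^{d/2},$$

which is false for large $d$, that is, for small $\lambda$. Hence $n\ge C_4d$, and we pad the game as in Theorem 7.1. □

Let $\lambda^*(n,\eta)$ be the supremum of those $\bar\lambda\le\lambda_0$ for which every $\lambda\in(0,\bar\lambda]$ gives $\limsup_k\operatorname{gap}(\sigma(k))\le\eta$ almost surely in every game of $\mathcal G_n$. Theorems 5.1 and 8.1 together give the threshold.

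**Corollary 8.1 (Threshold)** *Under Assumption 3.1, for every fixed $\eta\in(0,1/700)$,*

$$\lambda^*(n,\eta)=n^{-\Theta(n)}\qquad\text{as }n\to\infty.$$

## 9 Conclusions

For two-action exact potential games with rewards in $[1,20]$, the scheme of [1] has a perturbation threshold of $n^{-\Theta(n)}$. Under the additional hypotheses of [1], an exponentially small perturbation is still necessary. Both lower bounds are produced by payoff terms that leave the potential unchanged, and the dependence on $n$ disappears when rewards are common.

The lower bounds use games that depend on $\lambda$. They show that a large gap recurs with positive probability, and they make no claim about time averages. Where the threshold lies between $n^{-Cn}$ and $2^{-cn}$ remains open for games satisfying the hypotheses of [1], and also for the constant perturbation.

## A Proof of Lemma 5.1

Consider a relatively open face of $[0,1]^n$ with a nonempty set $I$ of free coordinates. On the product of this face with $\mathbb R$, consider the map

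$$(p,\mu)\mapsto\mu\nabla_If(p)-\nabla_IQ(p)\in\mathbb R^I.$$

By Sard's theorem, there is $v\in\mathbb R^n$ with $|v|_1\le r^2$ such that $v_I$ is a regular value of this map for every face. The preimage $\Gamma$ of $v_I$ is then a smooth curve, defined by $|I|$ equations of degree at most $2n$. Let $\Gamma'$ be the part of $\Gamma$ where $Q\le2r^2$.

Let $y\in f(\{Q\le r^2\})$, and let $p$ minimize $Q(p)+v\cdot p$ over the points of the cube where $f=y$. Then $Q(p)\le2r^2$. Consider the open face that contains $p$. If $p$ is a vertex, or a critical point of $f$ on that face, then $y$ belongs to a fixed null set, again by Sard's theorem. Otherwise the Lagrange multiplier rule gives $y\in f(\Gamma')$.

Fix $j\in I$. Almost every $s\in(0,1)$ is a regular value of $p_j$ on $\Gamma$. For such $s$, the points of $\Gamma$ with $p_j=s$ are nondegenerate solutions of a square polynomial system. By Bézout's theorem there are at most $(2n)^n$ of them.

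On $\Gamma'$ we have $|\partial_jf|\le\sqrt2\,r/\sqrt{p_j(1-p_j)}$. By the area formula, the measure of $f(\Gamma')$ is at most

$$\sum_{j\in I}\int_{\Gamma'}|\partial_jf|\,|dp_j|\le n(2n)^n\sqrt2\,r\int_0^1\frac{ds}{\sqrt{s(1-s)}}\le5n(2n)^nr.$$

Summing over at most $3^n$ faces proves the lemma. □

## B Proof of Lemma 6.3

Give every clock switch a *nominal value*, initially $0$. Move $l=1,2,\dots$ flips the nominal value of the switch whose index is congruent to $l$ modulo $J$. We call that switch the *mover*. The nominal values always form a pattern $1\cdots10\cdots0$ or $0\cdots01\cdots1$. Hence the mover is the only switch whose command, evaluated at the nominal values, differs from its own nominal value.

Put $s_0=0$. Move $l$ begins at time $s_{l-1}$. It ends at the first time $s_l$ at which the mover's $\hat p_i$ is at distance $2/3$ from its nominal value, and that value is then flipped.

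We prove by induction that, at time $s_{l-1}$, every $\hat p_i$ in the ring is within $1/3$ of its nominal value, and the mover and its successor are settled at theirs. This holds at time $0$.

During move $l$, the mover plays its nominal value with probability at least $1/3-o(1)$. Its successor therefore stays settled by Lemma 6.2(a). Proceeding around the ring, each remaining switch is commanded to its nominal value with probability at least $0.6$. By Lemma 6.2(b), it stays within $1/3$ of that value, approaches it at speed at least $\lambda/3$ until it is settled, and then stays settled.

In particular, the mover's predecessor is settled by time $s_{l-1}+4/\lambda$, unless the move has already ended. Lemma 6.2(c) then gives $s_l-s_{l-1}\le8/\lambda$. Since $D_i$ is bounded, we also have $s_l-s_{l-1}\ge c_0/\lambda$, where $c_0>0$ does not depend on $J$.

Choose $J\ge4$ with $(J-2)c_0\ge8$. The switch that becomes the successor at time $s_l$ has either never moved or last moved $J-2$ moves earlier. In both cases it is settled. This completes the induction.

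Let phase 1 consist of $J$ consecutive moves that set the nominal values to $1$, and let phase 2 consist of the following $J$ moves. Consider phase 1, the other case being symmetric.

Before the last move of the phase, switch $J$ is within $1/3$ of $0$. During the last move, switch $1$ is settled at $1$. Thus $\mathbb P[\mathcal E_2]\le1/2$ throughout the phase.

From time $4/\lambda$ after the end of the first move until the start of the last move, switch $1$ is settled at $1$ and switch $J$ is settled at $0$. On this interval $\mathbb P[\mathcal E_1]\ge1-4\rho$. Its length is at least $((J-2)c_0-4)/\lambda\ge4/\lambda$. □
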